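# Fitted Q-iteration in continuous action-space MDPs without concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antos, Munos and Szepesvári bounded the loss of fitted Q-iteration with $d$-dimensional actions, given one trajectory of length $N$, under a concentrability condition on the state distribution. We show that this condition can be deleted. Their remaining assumptions make the Bellman operator a contraction in $L^p$ of the data distribution for all $p$ above an explicit threshold $p_*$. The same algorithm then attains the rate $N^{-1/\max(p_*,d+2)}$, up to logarithms. We prove a matching lower bound for every discount factor, Lipschitz constant, regular action set and state-independent exploration density bounded above and below. A second procedure attains this rate when the function class approximates only the optimal action-value function.

## 1 Introduction

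In batch reinforcement learning, a policy has to be computed from data produced by some other controller. If that controller adds noise to its actions, then all actions are explored in the states it visits. A better policy, however, may lead to states that the data hardly contain. This paper determines how much can be learned in that situation when the actions are continuous.

Our starting point is the analysis of fitted Q-iteration (FQI) [2] by Antos, Munos and Szepesvári [1]. For problems that are Lipschitz in the action, they bound the loss by $N^{-1/(4(d+1))}$, up to logarithms, plus two approximation errors raised to the power $1/(d+1)$. As in [3], they assume *concentrability*: the state distributions of all policies have bounded densities with respect to that of the data.

Later work improves the rate but keeps a condition of this type. Faster rates for finite action sets appear in [5], and [4] replaces bounded densities by second moments. The closest result is due to Haußmann, Çelikok and Kandemir [6]. They obtain $N^{-1/(d+2)}$ for FQI on fresh adaptive batches, with a matching lower bound. They assume bounded transition densities and a lower bound on the data density in both state and action. Lin, Miao and Zhang [7] treat functional actions, assuming that one discounted transition contracts the relevant errors in $L^2$.

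These analyses also require a function class that is nearly closed under the Bellman operator. Xie and Jiang [8] remove that requirement for finite action sets by comparing candidates in pairs, under a strong form of concentrability. Under the usual form it cannot be removed in general [10]. In finite MDPs without state coverage, passively collected data can cost a factor exponential in the horizon [11].

In this paper we keep the setting of [1] and drop all its coverage assumptions on states. The main new tool is a sharp maximal inequality, which can be viewed as an off-policy version of the on-policy contraction lemma of [12]. It gives a polynomial rate for FQI, and its equality case gives the lower bound. It also lets us replace the Bellman error of the class by its distance from $Q^*$. To our knowledge, the inequality and the resulting exponent are new. When concentrability does hold, our proof gives the exponent $1/(d+2)$ of [6] in the setting of [1].

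## 2 Preliminaries

We keep the notation of [1] and the numbering of its assumptions. As in [1], we set measurability questions aside and assume that the empirical optimization problems have solutions.

The MDP has state space $\mathcal X$, action space $\mathcal A$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Lebesgue measure is $\lambda$, and $\lambda_{\mathcal A}$ is the uniform distribution on $\mathcal A$.

**Assumption A1 (MDP regularity)** $\mathcal X$ is a compact Euclidean set. The set $\mathcal A\subset[-A_\infty,A_\infty]^d$ is compact, with $\lambda(\mathcal A)>0$. Rewards are bounded in absolute value by $\hat R_{\max}$.

For $Q:\mathcal X\times\mathcal A\to\mathbb R$, $g:\mathcal X\to\mathbb R$ and $\pi:\mathcal X\to\mathcal A$, put
$$EQ(x)=\sup_aQ(x,a),\qquad E^\pi Q(x)=Q(x,\pi(x)),\qquad Pg(x,a)=\int g(y)P(dy|x,a).$$
The Bellman operators are $TQ=r+\gamma PEQ$ and $T^\pi Q=r+\gamma PE^\pi Q$. Their fixed points are $Q^*$ and $Q^\pi$, and the value functions are $V^*=EQ^*$ and $V^\pi=E^\pi Q^\pi$. A policy is greedy for $Q$ if $E^\pi Q=EQ$.

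The central object is the *maximal operator*
$$\mathcal Mg(x)=\sup_aPg(x,a).$$
It is monotone, subadditive and positively homogeneous, and it does not increase the supremum norm.

For a distribution $\nu$ on $\mathcal X$, we write $\nu g=\int g\,d\nu$, and $\|g\|_{p,\nu}$ is the $L^p(\nu)$ norm. For functions on $\mathcal X\times\mathcal A$, $\|\cdot\|_\nu$ is the $L^2(\nu\times\lambda_{\mathcal A})$ norm.

## 3 Fitted Q-iteration and fitting by pairwise tests

The data are consecutive transitions $Z_t=(X_t,A_t,R_t,X_{t+1})$, $1\le t\le N$. Actions are drawn from a known behavior density $\pi_b(\cdot|X_t)$.

Given a function class $\mathcal F$, a policy class $\Pi$ and $Q_0\in\mathcal F$, the algorithm of [1] computes
$$\hat\pi_k=\operatorname*{argmax}_{\pi\in\Pi}\sum_{t=1}^NQ_k(X_t,\pi(X_t)),\tag{1}$$
$$Q_{k+1}=\operatorname*{argmin}_{f\in\mathcal F}\sum_{t=1}^N\frac{\big(f(X_t,A_t)-R_t-\gamma E^{\hat\pi_k}Q_k(X_{t+1})\big)^2}{\pi_b(A_t|X_t)},\tag{2}$$
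and returns $\hat\pi_K$. We also cover *plain FQI*, in which (1) is replaced by a greedy policy for $Q_k$.

Concentrability fails in very simple systems. Let $\mathcal A=[0,1]$ and $X_{t+1}=A_t+U_t$, where the behavior action $A_t$ and the noise $U_t$ are independent and uniform on $[0,1]$. The states in the data have density $\min(y,2-y)$, while action $0$ produces the uniform distribution on $[0,1]$. The density ratio $1/y$ is unbounded and has an infinite second moment. This system nevertheless satisfies all the conditions that parts (a) and (b) of our theorem place on the dynamics and the data.

Our second procedure uses only $\mathcal F$ and two parameters, $p\ge d+2$ and $\eta\in(0,1)$. It tests the Bellman equation for a candidate $f$ at the actions where $f$ differs most from a rival $g$. The idea of building tests from pairs of candidates comes from [8] and, for moment tests, [9]. For $f,g\in\mathcal F$, let
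$$\Delta=f-g,\qquad u=E|\Delta|,\qquad \chi=\operatorname{sgn}(\Delta)\big(|\Delta|-(1-\eta)u\big)_+,$$
$$z(x)=\int|\chi(x,a)|\,\pi_b(da|x),\qquad w=u^{p-1}\chi/z,$$
with $w=0$ where $u=0$. Define
$$j_{f,g}(Z_t)=w(X_t,A_t)\big[f(X_t,A_t)-R_t-\gamma Ef(X_{t+1})\big]-2\eta\,u(X_t)^p,$$
$$\tilde Q=\operatorname*{argmin}_{f\in\mathcal F}\ \sup_{g\in\mathcal F}\ \frac1N\sum_{t=1}^Nj_{f,g}(Z_t).\tag{3}$$
The output $\tilde\pi$ is a greedy policy for $\tilde Q$.

## 4 The main theoretical result

### 4.1 Outline of the analysis

Let $\nu$ be the distribution of $X_t$. An error made in one update reaches the final loss through terms of the form $\gamma^m\mathcal M^m(\text{error})$. Concentrability controls these terms by the $L^1(\nu)$ norm of the error. We control them in $L^p(\nu)$, using only two facts:

- The transition probabilities are $L_P$-Lipschitz in the action (Assumption A7 below).
- The distribution $\nu$ is invariant under the behavior kernel $P_b(\cdot|x)=\int P(\cdot|x,a)\pi_b(da|x)$ (Assumption A2).

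For $s\in(0,1]$ and $p>1$, define
$$\varphi_{x,a}(s)=\pi_b\big(\{a':L_P\|a-a'\|_1\le s\}\,\big|\,x\big),\qquad
\Lambda(p)=\sup_{x,a}\Big(\int_0^1\varphi_{x,a}(s)^{-\frac1{p-1}}ds\Big)^{p-1}.$$

**Lemma 4.1 (Maximal inequality).** *If $\Lambda(p)<\infty$, then every bounded $g\ge0$ satisfies $(\mathcal Mg)^p\le\Lambda(p)P_b(g^p)$ pointwise. Consequently,*
$$\|\mathcal Mg\|_{p,\nu}\le\Lambda(p)^{1/p}\|g\|_{p,\nu}.$$

*Proof.* Fix $(x,a)$, and write $\varphi=\varphi_{x,a}$ and $F(t)=P(g>t|x,a)$. For every action $a'$, the Lipschitz condition gives
$$P(g>t|x,a')\ge\big(F(t)-L_P\|a-a'\|_1\big)_+=\int_0^{F(t)}\mathbb I\{L_P\|a-a'\|_1\le s\}\,ds.$$
Averaging over $a'\sim\pi_b(\cdot|x)$ yields $P_b(g>t|x)\ge\int_0^{F(t)}\varphi(s)\,ds$.

Let $g^\downarrow(s)=\int_0^\infty\mathbb I\{F(t)>s\}\,dt$ be the decreasing rearrangement of $g$ under $P(\cdot|x,a)$. Then $F(t)>s$ exactly when $t<g^\downarrow(s)$. By Fubini's theorem,
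$$P_b(g^p)(x)=\int_0^\infty pt^{p-1}P_b(g>t|x)\,dt\ge\int_0^1(g^\downarrow)^p\varphi\,ds.$$
Hölder's inequality now gives
$$Pg(x,a)=\int_0^1g^\downarrow ds\le\Big(\int_0^1(g^\downarrow)^p\varphi\,ds\Big)^{\frac1p}\Big(\int_0^1\varphi^{-\frac1{p-1}}ds\Big)^{\frac{p-1}p}.$$
Taking the supremum over $a$ proves the pointwise bound. Integrating it and using $\nu P_b=\nu$ proves the norm bound. □

The *critical exponents* are
$$p_*=\inf\{p>1:\gamma^p\Lambda(p)\le1\},\qquad \bar p=\max(p_*,d+2).\tag{4}$$

Assumptions A2 and A6 below give $\varphi_{x,a}(s)\ge c_1s^d$ for some $c_1>0$, so $\Lambda(p)$ is finite for $p>d+1$. It is nonincreasing in $p$, being a supremum of power means of $1/\varphi$ of order $1/(p-1)$. Hence $p_*<\infty$.

At a Lebesgue point of the behavior density we have $\varphi(s)=O(s^d)$, so $\Lambda(p)=\infty$ for $p\le d+1$. Fatou's lemma gives $\gamma^{p_*}\Lambda(p_*)\le1$. It follows that $p_*>d+1$ and that
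$$\gamma\|\mathcal Mg\|_{p,\nu}\le\gamma^{1-p_*/p}\|g\|_{p,\nu}\qquad(p\ge p_*,\ g\ge0).\tag{5}$$
In particular, the Bellman operator on value functions is a contraction in $L^p(\nu)$ for every $p>p_*$.

### 4.2 Assumptions

#### 4.2.1 Assumptions on the training data

**Assumption A2 (Sample path properties)** The chain $\{X_t\}$ generated by $\pi_b$ is stationary with marginal $\nu$. Its $\beta$-mixing coefficients satisfy $\beta_m\le\bar\beta\exp(-bm^\kappa)$ with $\bar\beta,b,\kappa>0$. Further, $\pi_0=\inf_{x,a}\pi_b(a|x)>0$.

#### 4.2.2 Assumptions on the MDP

**Assumption A6 (Regularity of the action space)** For some $\alpha>0$, every $\ell^1$-ball $B$ centered in $\mathcal A$ satisfies $\lambda(B\cap\mathcal A)\ge\min(\alpha\lambda(B),\lambda(\mathcal A))$.

**Assumption A7 (Lipschitzness in the actions)** There are $L_P,L_r>0$ such that, for all $x,a,a'$ and measurable $G\subset\mathcal X$,
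$$|P(G|x,a)-P(G|x,a')|\le L_P\|a-a'\|_1,\qquad|r(x,a)-r(x,a')|\le L_r\|a-a'\|_1.$$

The concentrability conditions are needed only in part (c) of our theorem.

- Condition **A3** requires $P(\cdot|x,a)\le C_\nu\nu$ for all $x,a$.
- Condition **A4** concerns an initial distribution $\rho$. Let $c(m)$ be the least constant such that the state distribution after $m$ steps from $\rho$, under any sequence of policies, is at most $c(m)\nu$. The condition is that $C_{\rho,\nu}=\sum_{m\ge0}(m+1)\gamma^mc(m)$ is finite.

Assumption A5 of [1] already follows from A2, because
$$(\nu\times\lambda_{\mathcal A})P\le\frac{\nu P_b}{\pi_0\lambda(\mathcal A)}=\frac{\nu}{\pi_0\lambda(\mathcal A)}.\tag{6}$$

#### 4.2.3 Assumptions on the function sets used by the algorithms

**Assumption A8 (Lipschitz candidates)** Every $f\in\mathcal F$ is $L_{\mathcal A}$-Lipschitz in the action for the norm $\|\cdot\|_1$.

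**Assumption A9 (Capacity)** The members of $\mathcal F$ are bounded by $Q_{\max}$. The pseudo-dimension $V_{\mathcal F^+}$ of $\mathcal F$ is finite. So is $V_{\Pi^+}$, the sum of the pseudo-dimensions of the $d$ coordinate classes of $\Pi$.

The approximation errors of [1] are
$$E_1=\sup_{Q\in\mathcal F,\,\pi\in\Pi}\ \inf_{f\in\mathcal F}\|f-T^\pi Q\|_\nu,\qquad e^*=\sup_{Q\in\mathcal F}\ \inf_{\pi\in\Pi}\nu(EQ-E^\pi Q).$$
We can use a quantity $\mathcal E\le E_1$ in place of the first:
$$E_0=\sup_{Q\in\mathcal F}\inf_{f\in\mathcal F}\|f-TQ\|_\nu,\qquad\mathcal E^2=\min(E_1^2,\ E_0^2+e^*).$$
The estimation error is measured by
$$D=1+V_{\mathcal F^+}+V_{\Pi^+},\qquad\epsilon_N=\frac{\big(D\log N+\log(1/\delta)\big)\log^{1/\kappa}(N/\delta)}N.$$
When no policy class is used, set $V_{\Pi^+}=e^*=0$ and $\mathcal E=E_0$.

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\gamma$, $d$, $A_\infty$, $\lambda(\mathcal A)$, $\hat R_{\max}$, $\pi_0$, $\bar\beta$, $b$, $\kappa$, $\alpha$, $L_P$, $L_r$, $L_{\mathcal A}$ and $Q_{\max}$. In part (c) they also depend on $C_{\rho,\nu}$ or $C_\nu$.

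**Theorem 4.2.** *Assume A1, A2 and A6–A9, and let $N\ge3$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) For all $K$, FQI, with or without the policy search, satisfies*
$$\|V^*-V^{\hat\pi_K}\|_{p_*,\nu}\le C\Big\{\log^2N\Big[(\mathcal E^2+\epsilon_N)^{1/\bar p}+(e^*)^{1/p_*}\Big]+\gamma^K\Big\}.$$

*(b) With $p=\bar p+1/\log N$ and $\eta=(1-\gamma^{1-\bar p/p})/5$, procedure (3) satisfies*
$$\|V^*-V^{\tilde\pi}\|_{\bar p,\nu}\le C\log^2N\,\Big(\inf_{f\in\mathcal F}\|f-Q^*\|_\nu^2+\epsilon_N\Big)^{1/\bar p}.$$

*(c) If A4 also holds, then for all $K$,*
$$\|V^*-V^{\hat\pi_K}\|_{1,\rho}\le C\big\{(\mathcal E^2+\epsilon_N)^{1/(d+2)}+e^*+\gamma^K\big\}.$$
*Under A3, the same bound holds for $\|Q^*-Q^{\hat\pi_K}\|_\infty$.*

By Hölder's inequality, (a) and (b) also bound the loss from any initial distribution whose density lies in $L^{p_*/(p_*-1)}(\nu)$.

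The statement in [1] omits the term $m=0$ from A4, and under A3 it bounds $V^*-V^\pi$ in the supremum norm. No policy computed from the data can satisfy these two forms, since the MDP may have a state that is never entered and whose rewards are unknown. They do hold for the look-ahead policy, which is greedy for $TQ_K$. Appendix D.4 proves them for that policy at the rate in (c).

The exponents in Theorem 4.2 cannot be increased.

**Theorem 4.3.** *Fix $\gamma$, $L_P$, an action set as in A1 and A6, and a state-independent behavior density bounded above and away from zero. There are $c,C>0$, depending only on these, with the following property. For each $q\in\{d+2,p_*\}$, $n\ge1$ and $t\in(0,c]$, there is a family of $2^n$ MDPs with $\mathcal X\subset\mathbb R$ and a common transition kernel such that:*

*(i) If $Nt\le cn$, every learner that returns a stationary, possibly randomized, policy $\pi$ has, on some member,*
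$$\Pr\big(\|V^*-V^\pi\|_{1,\nu}\ge ct^{1/q}\big)\ge1/7.$$

*(ii) One pair $(\mathcal F,\Pi)$ with $D\le(d+2)n$ has $Q^*\in\mathcal F$ and $\mathcal E=e^*=0$ in every member.*

*(iii) One singleton class $\mathcal F$ has $E_1^2\le Ct$ and $e^*=0$ in every member, for any $\Pi$. Another singleton class $\{f\}$ has $\|f-Q^*\|_\nu^2\le Ct$ in every member.*

*Assumptions A1, A2 and A6–A9 hold with the given $L_P$. Their other constants, apart from the pseudo-dimensions, do not depend on $n$ or $t$. For $q=d+2$, A3 holds with $C_\nu=1$.*

For $n\le N$, the choice $t=cn/N$ in (i) and (ii) shows that a loss of order $(D/N)^{1/\bar p}$ is unavoidable. Taking $n$ large in (i) and (iii) shows that the exponent $2/\bar p$ of the approximation errors is unavoidable too. Appendix A also shows that $(e^*)^{1/p_*}$ is necessary for learners that return a member of $\Pi$.

For example, take uniform exploration on $[0,1]^d$ and $L_P\ge1$. The smallest $\varphi$ occurs at a corner and equals $s^d/(d!L_P^d)$. Thus $p_*$ is the solution of
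$$\gamma^{p}\,d!\,L_P^d\Big(\frac{p-1}{p-1-d}\Big)^{p-1}=1,\qquad p>d+1.$$
For $d=L_P=1$, as in the example of Section 3, the minimax exponent is $1/3$ exactly when $4\gamma^3\le1$. For all $\gamma\le0.87$ it exceeds $1/8$, the exponent that [1] obtains with concentrability.

## 5 Discussion

In the setting of [1], the minimax exponent is $1/(d+2)$ with concentrability and $1/\max(p_*,d+2)$ without it. Concentrability therefore improves the exponent exactly when $\gamma^{d+2}\Lambda(d+2)>1$. FQI attains both rates without knowing which case holds. The policy search is not needed for either rate, because A8 already controls the capacity of $\{Ef:f\in\mathcal F\}$.

On the cube, $p_*\sim\log(d!\,e^dL_P^d)/(1-\gamma)$ as $\gamma\to1$. The sample size for a fixed small accuracy is then exponential in the horizon, in line with [11].

Several questions remain open. We have not optimized the logarithms or the constants, and the lower bound treats only state-independent exploration. Procedure (3) needs the value of $\bar p$, which is determined by $\gamma$, $L_P$ and $\pi_b$. We do not know an efficient implementation of it.

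## A Proof of Theorem 4.3

### A.1 Rewards and the testing argument

This part is a standard Assouad argument with cone-shaped rewards, as in continuum-armed bandits.

Fix distinct actions $a_+,a_-,a_\circ$. Let $h_0\le1/2$ be positive and less than half their smallest pairwise distance. For $h\le h_0$, put
$$\ell(a)=(h-\|a-a_+\|_1)_+-(h-\|a-a_-\|_1)_+.$$
The MDPs are indexed by $\sigma\in\{\pm1\}^n$ and contain goal states $G=\{1,\dots,n\}$. At goal $j$ the reward is $\pm1$ with mean $\sigma_j\ell(a)$, independently of the next state. All other rewards are zero.

The kernel will have three properties. It does not depend on $\sigma$. Every $P(\cdot|x,a)$ gives equal mass to all goals. Transitions out of goals do not depend on the action.

Let $W^\pi$ be the expected discounted number of visits to $G$ under $\pi$, starting from $\nu$, and let $W^*=\sup_\pi W^\pi$. The three properties imply that $V^*$ does not depend on $\sigma$ and that
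$$\nu V^*=hW^*,\qquad\nu V^\pi=\frac{W^\pi}n\sum_j\sigma_j\ell(\pi(j)).$$
For a randomized policy, $\ell(\pi(j))$ denotes the mean. The loss is therefore at least $hW^*Y$, where
$$Y=1-\frac1{nh}\sum_j\big(\sigma_j\ell(\pi(j))\big)_+\in[0,1].$$
We shall choose the kernel and $h$ so that
$$\nu(G)h^{d+2}\le t,\qquad hW^*\ge ct^{1/q}.\tag{7}$$

*Part (i).* The laws of the data under two sign vectors that differ in one coordinate have Kullback–Leibler divergence at most
$$4N\frac{\nu(G)}n\int\ell^2d\pi_b\le CNt/n.$$
If $Nt\le cn$, Pinsker's inequality bounds their total variation distance by $1/2$.

Pair the sign vectors that differ in coordinate $j$, and use $(-\ell)_+/h\le1-\ell_+/h$. Under uniform $\sigma$, this gives $\mathbb E(\sigma_j\ell(\pi(j)))_+\le3h/4$. Hence $\mathbb EY\ge1/4$ and $\Pr(Y\ge1/8)\ge1/7$. The last inequality then holds for some fixed $\sigma$.

*Part (ii).* Take $\mathcal F=\{Q^*_\sigma\}$, where $Q^*_\sigma=r_\sigma+\gamma PV^*$. Let $\Pi$ contain one greedy policy for each member, so that $e^*=0$. Each class has at most $2^n$ elements, so $D\le1+n+dn$. Since $EQ^*_{\sigma'}=V^*$ for all $\sigma'$, the Bellman operator of MDP $\sigma$ maps all of $\mathcal F$ to $Q^*_\sigma$. Thus $E_0=0$.

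*Part (iii).* Take $\{0\}$ and $\{\gamma PV^*\}$. In both cases the squared error is $\|r_\sigma\|_\nu^2\le Ct$.

All the functions in (ii) and (iii) are bounded by $1/(1-\gamma)$ and are $(2+2L_P/(1-\gamma))$-Lipschitz in the action.

For $q=d+2$, take $\mathcal X=G$, uniform transitions and $h=t^{1/(d+2)}$. Then (7) holds and $C_\nu=1$.

### A.2 A chain that attains the critical exponent

Let $q=p_*$ and $h=h_0$. Put $\theta=1/(p_*-1)$, so that $d\theta<1$.

The function $\varphi_{x,a}(s)$ does not depend on $x$ and is continuous in $(a,s)$. It lies between $c_1s^d$ and $c_2s^d$ for some $c_2\ge1$. By dominated convergence and compactness, $\Lambda$ is continuous on $(d+1,\infty)$ and its defining supremum is attained. So there is an action $a_0$ whose function $\varphi$ satisfies $\gamma^{1+\theta}\int_0^1\varphi^{-\theta}=1$. In other words,
$$\psi(s)=\gamma\big(\gamma/\varphi(s)\big)^\theta$$
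is a probability density on $(0,1)$.

Let $\mathcal X=[0,1)\cup G$, which is compact, and let $x_0=t^{1/(1+\theta)}$. From a goal, the chain resets to $x_0$. From $x\in[0,1)$ under action $a$, draw $S$ uniformly from $(0,1)$.

- If $S<L_P\|a-a_0\|_1$, the chain resets to $x_0$.
- Otherwise it moves to $\gamma x/\varphi(S)$ if this number is below $1$, and to a uniformly chosen goal if not.

Using the same $S$ for two actions proves A7. Under $\pi_b$, the probability of avoiding a reset given $S$ is $\varphi(S)$. Each step therefore resets with probability at least $\varrho=1-\int_0^1\varphi>0$. By Doeblin's condition there is a unique stationary law $\nu$, with $\nu(\{x_0\})\ge\varrho$ and $\beta_m\le(1-\varrho)^m$.

For independent uniform $S_1,S_2,\dots$, define
$$y_m=x_0\prod_{i\le m}\frac\gamma{\varphi(S_i)},\qquad\tau=\min\{m:y_m\ge1\},\qquad v=\mathbb E[\gamma^\tau;\tau<\infty].$$
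The policy that always plays $a_0$ shows that $W^*\ge\varrho v$. Decomposing the stationary behavior chain at its most recent reset gives
$$\nu(G)\le\mathbb E\Big[\prod_{i\le\tau}\varphi(S_i);\tau<\infty\Big]=\mathbb E\big[\gamma^\tau x_0/y_\tau;\tau<\infty\big]\le x_0v.$$

We estimate $v$ by Cramér's change of measure. Let $\tilde{\mathbb E}$ denote expectation when the $S_i$ are independent with density $\psi$. Then
$$\theta\,\tilde{\mathbb E}\log\frac{\gamma}{\varphi(S_1)}=\int_0^1\psi\log\psi+\log\frac1\gamma>0,$$
so $\tau$ is almost surely finite under the new measure. Since $\prod_{i\le m}\psi(S_i)=\gamma^m(y_m/x_0)^\theta$, we have
$$v=x_0^\theta\,\tilde{\mathbb E}[y_\tau^{-\theta}]\le x_0^\theta.$$

For a lower bound, condition on a past with $\tau\ge m$ and $y_{m-1}=y<1$. Then $\tau=m$ exactly when $S_m\le s$, where $s=\max\{s'\le1:\varphi(s')\le\gamma y\}$. Note that $s^d\ge\gamma y/c_2$. Given this past,
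$$\tilde{\mathbb E}[y_m^{-\theta};S_m\le s]=\gamma y^{-\theta}s,\qquad\int_0^s\psi\le Cs^{1-d\theta}\le Cy^{-\theta}s.$$
The first quantity is thus at least a constant times the conditional probability that $\tau=m$. Averaging over the past and summing over $m$ gives $\tilde{\mathbb E}[y_\tau^{-\theta}]\ge c$.

Hence $\nu(G)\le x_0^{1+\theta}=t$ and $W^*\ge cx_0^\theta=ct^{1/p_*}$. This is (7). □

For the claim about $e^*$, take any member of this family, let $\Pi$ contain only the constant policy $a_\circ$, and let $\mathcal F=\{r_\sigma\}$. Then $E_1=0$ and $e^*=h_0\nu(G)\le t$. The only policy in $\Pi$ has loss $h_0W^*\ge ct^{1/p_*}$.

## B Some definitions

We write $\mathbb Pg=\mathbb Eg(Z_1)$ and $\mathbb P_Ng=N^{-1}\sum_tg(Z_t)$. Let $\mathcal N(\varepsilon,\mathcal G,\mu)$ be the smallest size of an $\varepsilon$-net of $\mathcal G$ in $L^1(\mu)$, with centers in $\mathcal G$.

**Definition B.1.** A class $\mathcal G$ is *small* if $\log\mathcal N(\varepsilon,\mathcal G,\mu)\le CD\log(N/\varepsilon)$ for all $\varepsilon\in(0,1]$ and all probability measures $\mu$.

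Sums, products and absolute values of small classes that are bounded by a constant are again small.

## C Error propagation during the updates

The first lemma passes from an average over actions to a maximum. The case $i=1$ is in [1], and the $L^2$ form is used in [6].

**Lemma C.1.** *If $f:\mathcal A\to\mathbb R$ is $L$-Lipschitz and bounded by $H$, then for $i=1,2$,*
$$\|f\|_\infty^{d+i}\le C_{L,H}\int|f|^i\,d\lambda_{\mathcal A}.$$

*Proof.* We have $|f|\ge\|f\|_\infty/2$ within distance $\|f\|_\infty/(2L)$ of a maximizer of $|f|$. By A6 and $\|f\|_\infty\le H$, this set has $\lambda_{\mathcal A}$-measure at least $c_{L,H}\|f\|_\infty^d$. □

By A7, $r+\gamma Pg$ is $(L_r+2L_P\|g\|_\infty)$-Lipschitz in the action. Lemma C.1 therefore applies, state by state, to $f-f'$, $f-T^\pi f'$ and $f-Q^*$ for all $f,f'\in\mathcal F$.

Define the regression error and the greedy-step error by
$$\xi_k=E|Q_{k+1}-T^{\hat\pi_k}Q_k|,\qquad\zeta_k=EQ_k-E^{\hat\pi_k}Q_k.$$
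For $0\le i\le K$, put $h_i=\xi_{K-1-i}+\zeta_{K-i}$, where $\xi_{-1}=0$. These functions are nonnegative and bounded by a constant.

**Lemma C.2.** *For every $\pi:\mathcal X\to\mathcal A$,*
$$0\le V^*-V^\pi\le\sum_{j\ge0}\gamma^j\mathcal M^j(V^*-E^\pi Q^*).\tag{8}$$
*Moreover,*
$$V^*-V^{\hat\pi_K}\le2\sum_{j\ge0}\sum_{i=0}^K\gamma^{i+j}\mathcal M^{i+j}h_i+C\gamma^K.\tag{9}$$

*Proof.* We have $V^*-V^\pi=(V^*-E^\pi Q^*)+\gamma E^\pi P(V^*-V^\pi)$ and $E^\pi Pg\le\mathcal Mg$. Iterating gives (8).

Let $u_k=E|Q_k-Q^*|$. Since $|E^{\hat\pi_k}Q_k-V^*|\le u_k+\zeta_k$,
$$u_{k+1}\le\xi_k+\gamma\mathcal M(u_k+\zeta_k).$$
By induction and subadditivity,
$$u_K+\zeta_K\le\sum_{i=0}^K\gamma^i\mathcal M^ih_i+\gamma^K\|u_0\|_\infty.\tag{10}$$
Finally, $V^*-E^{\hat\pi_K}Q^*\le2u_K+\zeta_K$. Inserting this and (10) into (8) gives (9). □

## D Controlling the statistical errors

### D.1 Some technical results

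We use three published results.

- **Covering** [13, Corollary 3]. A class of $[0,H]$-valued functions of pseudo-dimension $V$ satisfies $\mathcal N(\varepsilon,\cdot,\mu)\le e(V+1)(2eH/\varepsilon)^V$ for every probability measure $\mu$ and $0<\varepsilon\le H$.
- **Relative deviation** [14, Theorem 11.6, with $\epsilon=1/2$]. Let $\mathcal H$ be a class of $[0,H]$-valued functions with $H\ge1$, and let $s>0$. For $n$ i.i.d. samples, $\mathbb P_nh\le3\mathbb Ph+s$ for all $h\in\mathcal H$, except with probability at most $4\sup_\mu\mathcal N(s/10,\mathcal H,\mu)\,e^{-3sn/(160H)}$.
- **Decoupling** [15]. Take $n$ terms of a stationary sequence, spaced $k$ apart. Their joint law is within total variation distance $(n-1)\beta(k)$ of the product law, where $\beta(k)$ is the mixing coefficient of the sequence.

**Lemma D.1.** *The classes $\mathcal F$,*
$$\mathcal V=\{Ef:f\in\mathcal F\}\cup\{E^\pi f:f\in\mathcal F,\ \pi\in\Pi\},$$
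*and $\{Pv:v\in\mathcal V\}$ are small. For every distribution $\mu$ on $\mathcal X$ and $\varepsilon\in(0,1]$, the class $\mathcal F$ also has an $\varepsilon$-net of log-size at most $CD\log(N/\varepsilon)$ for the distance $\mu(E|f-f'|)$.*

*Proof.* The covering bound shows that $\mathcal F$ and the coordinate classes of $\Pi$ are small. By Lemma C.1 and Jensen's inequality,
$$\mu(E|f-f'|)\le C\|f-f'\|_{L^1(\mu\times\lambda_{\mathcal A})}^{1/(d+1)},$$
which proves the last claim. The other claims follow from the inequalities
$$|Ef-Ef'|\le E|f-f'|,\qquad|E^\pi f-E^{\pi'}f'|\le E|f-f'|+L_{\mathcal A}\|\pi-\pi'\|_1,$$
and from $\mu'|Pv-Pv'|\le(\mu'P)|v-v'|$ for distributions $\mu'$ on $\mathcal X\times\mathcal A$. □

**Lemma D.2.** *Let $\mathcal G$ be a small class of functions of a transition, bounded by $H\ge1$. With probability at least $1-\delta/2$, all $g\in\mathcal G$ satisfy*
$$|\mathbb P_Ng-\mathbb Pg|\le C\big(\sqrt{\epsilon_N\,\mathbb Pg^2}+H\epsilon_N\big).$$

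*Proof.* Put $\Gamma=D\log N+\log(1/\delta)$, and first consider $n\le N$ independent transitions. Let $\mathcal G_0$ be a $1/N$-net of $\mathcal G$ in $L^1(\mathbb P)$, with $\log|\mathcal G_0|\le C\Gamma$.

Apply Bernstein's inequality on $\mathcal G_0$, and the relative deviation bound to $\{|g-g'|:g,g'\in\mathcal G\}$. Except with probability $\delta/(4N)$, all $g_0\in\mathcal G_0$ and $g\in\mathcal G$ satisfy
$$|(\mathbb P_n-\mathbb P)g_0|\le C\Big(\sqrt{\frac{\Gamma\,\mathbb Pg_0^2}n}+\frac{H\Gamma}n\Big),\qquad\mathbb P_n|g-g_0|\le3\mathbb P|g-g_0|+\frac{CH\Gamma}n.$$
If $g_0$ is the net point nearest to $g$, then $\mathbb Pg_0^2\le\mathbb Pg^2+2H/N$. The first bound therefore extends to all $g\in\mathcal G$, with a larger $C$.

By the Markov property, the lag-$k$ mixing coefficient of $\{Z_t\}$ is at most $\beta_{k-1}$. Choose $k\le C\log^{1/\kappa}(N/\delta)$ with $N\beta_{k-1}\le\delta/4$. Split the indices into their nonempty residue classes modulo $k$, of sizes $n_i$. By decoupling, the bound for independent samples holds on all these classes with probability at least $1-\delta/2$. Average with weights $n_i/N$, and use $\sum_i\sqrt{n_i}\le\sqrt{kN}$ and $k\Gamma/N\le C\epsilon_N$. □

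### D.2 The error of a single update

**Lemma D.3.** *With probability at least $1-\delta$, for all $k\ge0$,*
$$\nu\zeta_k\le3e^*+C\epsilon_N,\qquad\nu(\xi_k^{d+2})\le C(\mathcal E^2+\epsilon_N).$$

*Proof.* Suppose a small class is bounded by a constant and satisfies $\mathbb Pg^2\le C\mathbb Pg$. Lemma D.2 then gives $|\mathbb P_Ng-\mathbb Pg|\le\frac12\mathbb Pg+C\epsilon_N$ uniformly over the class. An empirical minimizer $\hat g$ over any subfamily $\mathcal G'$, even one chosen from the data, therefore satisfies
$$\mathbb P\hat g\le3\inf_{g\in\mathcal G'}\mathbb Pg+C\epsilon_N.\tag{11}$$

The functions $EQ-E^\pi Q$, for $Q\in\mathcal F$ and $\pi\in\Pi$, are bounded and nonnegative, and they form a small class. Step (1) minimizes their empirical mean for $Q=Q_k$, so (11) gives the first claim. For plain FQI, $\zeta_k=0$.

For $f\in\mathcal F$ and $v\in\mathcal V$, put $m_v=r+\gamma Pv$, $Y_t=R_t+\gamma v(X_{t+1})$ and
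$$g_{f,v}(Z_t)=\frac{(f(X_t,A_t)-Y_t)^2-(m_v(X_t,A_t)-Y_t)^2}{\lambda(\mathcal A)\,\pi_b(A_t|X_t)}.$$
This class is bounded, and it is small by Lemma D.1. Since $m_v$ is the conditional mean of $Y_t$, we have $\mathbb Pg_{f,v}=\|f-m_v\|_\nu^2$. Factoring the difference of squares gives $\mathbb Pg_{f,v}^2\le C\mathbb Pg_{f,v}$.

Step (2) minimizes $\mathbb P_Ng_{f,v}$ for $v=E^{\hat\pi_k}Q_k$. By (11),
$$\|Q_{k+1}-T^{\hat\pi_k}Q_k\|_\nu^2\le3\inf_{f\in\mathcal F}\|f-T^{\hat\pi_k}Q_k\|_\nu^2+C\epsilon_N.$$
For plain FQI the infimum is at most $E_0^2$. With the policy search it is at most $E_1^2$. By Jensen's inequality and (6), it is also at most
$$2E_0^2+2\|P\zeta_k\|_\nu^2\le2E_0^2+C\nu\zeta_k.$$
In every case the squared regression error is at most $C(\mathcal E^2+\epsilon_N)$. Lemma C.1 with $i=2$ gives the second claim. □

### D.3 Controlling the error of the pairwise tests

Let $p$ and $\eta$ be as in Theorem 4.2(b). Then $d+2\le p\le\bar p+1$ and $1/\eta\le C\log N$. By (5),
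$$\gamma\|\mathcal Mg\|_{p,\nu}\le(1-5\eta)\|g\|_{p,\nu}\qquad(g\ge0).\tag{12}$$
Write $\operatorname{err}(f)=\big\|E|f-Q^*|\big\|_{p,\nu}$.

**Lemma D.4.** *With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$\operatorname{err}(\tilde Q)\le C\eta^{-1}\big(\operatorname{err}(f)+\epsilon_N^{1/p}\big).$$

*Proof.* For a pair $(f,g)$, use the notation of Section 3 and put $U=\|u\|_{p,\nu}$.

*Step 1: the weights.* The function $|\chi(x,\cdot)|$ is $2L_{\mathcal A}$-Lipschitz with maximum $\eta u(x)$. By Lemma C.1 and A2, $z\ge c(\eta u)^{d+1}$. Together with the definition of $w$ and $p\ge d+2$, this gives
$$\int|w|\,d\pi_b=u^{p-1},\qquad\int w\Delta\,d\pi_b\ge(1-\eta)u^p,\qquad|w|\le C\eta^{-d}u^{p-1-d}\le C\eta^{-d}u.\tag{13}$$
It follows that $|j_{f,g}|\le C\eta^{-d}$ and $\mathbb Pj_{f,g}^2\le C\eta^{-d}U^p$.

*Step 2: uniform deviation.* Mark the quantities of a second pair by primes. Fix a state and let $\vartheta=E|\Delta-\Delta'|$. Then $|u-u'|\le\vartheta$, and both $|\chi-\chi'|$ and $|z-z'|$ are at most $2\vartheta$. By symmetry we may assume $u\ge u'$. If $u=0$, both weights vanish. Otherwise,
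$$|w-w'|=\frac{\big|u^{p-1}\chi-u'^{\,p-1}\chi'+w'(z'-z)\big|}z\le C\eta^{-2d-1}\vartheta u^{-d}.$$
By (13), also $|w-w'|\le C\eta^{-d}u$. Since $\min(u,\vartheta u^{-d})\le\vartheta^{1/(d+1)}$, we obtain
$$|w-w'|\le C\eta^{-2d-1}\vartheta^{1/(d+1)}.$$
The nets of Lemma D.1, taken at a scale polynomial in $\varepsilon\eta$, now show that $\{j_{f,g}\}$ is small. Apply Lemma D.2 with the moment bounds from Step 1. With probability at least $1-\delta$, all pairs satisfy
$$|(\mathbb P_N-\mathbb P)j_{f,g}|\le\eta U^p+\tau,\qquad\tau=C\eta^{-d-1}\epsilon_N.\tag{14}$$

*Step 3: the means.* Let $\langle\cdot,\cdot\rangle$ be the inner product under $\nu(dx)\pi_b(da|x)$. Then
$$\mathbb Pj_{f,g}=\langle w,f-Tf\rangle-2\eta U^p.$$
By (13) and Hölder's inequality, $|\langle w,h\rangle|\le U^{p-1}\big\|E|h|\big\|_{p,\nu}$ for every bounded $h$. By (12) and $TQ^*=Q^*$,
$$\big\|E|Tf-Tg|\big\|_{p,\nu}\le(1-5\eta)U,\qquad\big\|E|f-Tf|\big\|_{p,\nu}\le2\operatorname{err}(f).$$
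The second inequality gives $\langle w,f-Tf\rangle\le2U^{p-1}\operatorname{err}(f)$. The decomposition $f-Tf=\Delta-(Tf-Tg)+(g-Tg)$ and (13) give
$$\langle w,f-Tf\rangle\ge4\eta U^p-2U^{p-1}\operatorname{err}(g).$$
Combining these with (14),
$$\eta U^p-2U^{p-1}\operatorname{err}(g)-\tau\ \le\ \mathbb P_Nj_{f,g}\ \le\ 2U^{p-1}\operatorname{err}(f)-\eta U^p+\tau.\tag{15}$$

*Step 4: comparison.* Fix $f\in\mathcal F$ and put $U_0=2\operatorname{err}(f)/\eta$. The right side of (15) is at most $\eta U_0^p+\tau$ for every $g$. By (3), it follows that $\mathbb P_Nj_{\tilde Q,f}\le\eta U_0^p+\tau$.

Now let $U=\big\|E|\tilde Q-f|\big\|_{p,\nu}$. The left side of (15), for the pair $(\tilde Q,f)$, gives
$$U^{p-1}(U-U_0)\le U_0^p+2\tau/\eta.$$
So either $U\le2U_0$, or $U^p\le2U_0^p+4\tau/\eta$. In both cases $U\le2U_0+(4\tau/\eta)^{1/p}$. The last term is at most $C\eta^{-1}\epsilon_N^{1/p}$, because $p\ge d+2$. Finally, $\operatorname{err}(\tilde Q)\le U+\operatorname{err}(f)$. □

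### D.4 Proof of the main result

All losses are bounded by a constant, so we may assume $\epsilon_N\le1$. Note also that $\epsilon_N\ge1/N$.

*Part (a).* Put $s=(\mathcal E^2+\epsilon_N)^{1/\bar p}+(e^*)^{1/p_*}$. On the event of Lemma D.3, boundedness gives
$$\|\xi_k\|_{p_*,\nu}\le\|\xi_k\|_{\bar p,\nu}\le C\big(\nu(\xi_k^{d+2})\big)^{1/\bar p}\le Cs,\qquad\|\zeta_k\|_{p_*,\nu}\le C(\nu\zeta_k)^{1/p_*}\le Cs.$$
By (5) at $p=p_*$, and by the supremum norm bound on $\mathcal M$,
$$\|\gamma^m\mathcal M^mh_i\|_{p_*,\nu}\le C\min(s,\gamma^m).$$
At most $m+1$ terms of (9) have $i+j=m$. Split the sum at $m=\lceil\log N/\log(1/\gamma)\rceil$ and use $s\ge1/N$. This gives
$$\sum_{m\ge0}(m+1)\min(s,\gamma^m)\le Cs\log^2N,$$
which proves (a).

*Part (b).* Since $\tilde\pi$ is greedy, $V^*-E^{\tilde\pi}Q^*\le2E|\tilde Q-Q^*|$. By (8), (12) and Lemma D.4, for every $f\in\mathcal F$,
$$\|V^*-V^{\tilde\pi}\|_{p,\nu}\le\frac{2\operatorname{err}(\tilde Q)}{5\eta}\le C\log^2N\,\big(\operatorname{err}(f)+\epsilon_N^{1/p}\big).$$
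Lemma C.1 and $p\ge d+2$ give $\operatorname{err}(f)^p\le C\|f-Q^*\|_\nu^2$. Since $p-\bar p=1/\log N$, we have $y^{1/p}\le e\,y^{1/\bar p}$ for all $y\ge1/N$. Apply this with $y=\|f-Q^*\|_\nu^2+\epsilon_N$ and take the infimum over $f$.

*Part (c).* Choosing a maximizing action at each step shows that $\rho(\mathcal M^mg)\le c(m)\,\nu g$ for bounded $g\ge0$. On the event of Lemma D.3,
$$\nu h_i\le C\big\{(\mathcal E^2+\epsilon_N)^{1/(d+2)}+e^*\big\}.$$
Integrating (9) against $\rho$ proves the first claim. Under A3, condition A4 holds for $\rho=\nu$. The second claim then follows from
$$0\le Q^*-Q^\pi=\gamma P(V^*-V^\pi)\le C_\nu\,\nu(V^*-V^\pi).$$

Lastly, let $\pi$ be greedy for $TQ_K$. Then $V^*-E^\pi Q^*\le2\gamma\mathcal Mu_K$, so (8) and (10) involve only terms $\mathcal M^mh_i$ with $m\ge1$. The coefficient $c(0)$ is therefore not needed. Under A3, each such term is at most $C_\nu\,\nu h_i$ pointwise, which gives the supremum norm bound for this policy. □
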